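# Bounding Conditional Value-at-Risk via Auxiliary Gaussian Observation Models: Sharp Rates under CDF and Wasserstein Discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much CVaR can be lost when a finite-horizon POMDP is planned with a Gaussian observation model that matches the true sensor only in its cumulative distribution function (CDF), up to an error $\epsilon$. We assume that the total cost lies in $[0,1]$, the transition model is exact, and the Gaussian model has identity covariance. For scalar observations, horizon $T$ and risk level $\alpha$, the worst-case loss is $\min\{1,T^{5/6}(\epsilon/\alpha)^{2/3}\}$ up to logarithms. We find its exact order, logarithms included, in every fixed dimension. For Wasserstein discrepancies of order $1\le p\le2$, we find it up to absolute constants, including the dependence on dimension.

The upper bounds hold for every policy, once independent noise of a prescribed size is added to its observations. They need no regularity of the dynamics, cost, policy or true sensor. The lower bounds hold even for a planner that knows the true sensor.

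## 1 Introduction

Conditional Value-at-Risk (CVaR) is the mean cost over the worst $\alpha$ fraction of outcomes (Rockafellar and Uryasev 2000). Planning for it under partial observability requires many simulated observations, so a complicated sensor is often replaced by a Gaussian one. One then needs to know what the risk computed in the simplified model says about the real system.

Pariente and Indelman (2025) bound the CVaR of a random variable through an auxiliary variable whose CDF is within $\epsilon$ of its own. They illustrate the bound with a Normal surrogate and name POMDP planning as the intended use. The hypothesis is attractive because a CDF can be estimated from samples without assumptions, whereas a distribution cannot be estimated in total variation (Devroye and Györfi 1990). Their theorem, however, needs closeness of the *cost* distributions. Closeness of the *observation* CDFs does not give this, since a policy may react to arbitrarily fine features of what it observes.

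The quantitative guarantees we know for observation models use stronger hypotheses. Lev-Yehudi, Barenboim and Indelman (2024) use total variation, and Pariente and Indelman (2026) start from a discrepancy between belief transition models. Kara, Bayraktar and Yüksel (2024) treat the quantization of a regular channel. Demirci, Kara and Yüksel (2025) use total variation for the observation channel, and show that their filter bounds fail if it is weakened to Wasserstein distance. Under weak convergence of channels, Yüksel and Linder (2012) show that the optimal one-stage cost can be discontinuous. For bounded continuous costs and convex action sets they prove upper semicontinuity, without a rate.

We show that weak closeness to a Gaussian model suffices for transferring policies, and we determine its price. There are three contributions:

1. Every policy can be transferred by *dithering*, that is, by adding independent Gaussian noise to its observations. The noise level depends only on the horizon, risk level, dimension and discrepancy.
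2. The resulting error has the optimal worst-case order in $T$, $\alpha$ and $\epsilon$ jointly. For scalar observations, the exponent $2/3$ is already unavoidable with three hidden states and one observation.
3. For a scalar sensor with additive noise, calibration samples and simplified rollouts give a CVaR certificate with no assumption on the noise distribution.

Simulating one sensor by randomizing another goes back to Blackwell (1953) and Le Cam (1964). Smoothing to pass from weak to strong closeness appears in Le Cam and Yang (2000), in Polyanskiy and Wu (2016), and, for imitation learning, in Block et al. (2023). Our lower bounds use the flat-prior reduction familiar from translation experiments (Torgersen 1972). The new results are the rates and their optimality. Complete proofs are in the supplemental material.

## 2 Preliminaries

For a random variable $X\in[0,1]$ and $\alpha\in(0,1]$,

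$$
\operatorname{CVaR}_\alpha(X)\triangleq\inf_{w\in\mathbb R}\Big\{w+\frac1\alpha\mathbb E(X-w)^+\Big\}
=\int_0^1\min\Big\{1,\frac{\Pr(X>y)}{\alpha}\Big\}\,dy. \tag{1}
$$

The case $\alpha=1$ is the expectation. We write $\hat C_\alpha$ for the CVaR of an empirical distribution.

**Theorem 2.1** (Pariente and Indelman 2025). *If $X,Y\in[0,1]$ and $F_Y-F_X\le\epsilon<\alpha$, then*

$$
\operatorname{CVaR}_\alpha(X)\le\frac\epsilon\alpha+\Big(1-\frac\epsilon\alpha\Big)\operatorname{CVaR}_{\alpha-\epsilon}(Y).
$$

**Theorem 2.2** (Massart 1990). *Let $\hat F$ be the empirical CDF of $k$ independent real samples from $F$, and let $\delta\in(0,1/2]$. Each of $\sup(\hat F-F)$ and $\sup(F-\hat F)$ exceeds $\sqrt{\log(1/\delta)/(2k)}$ with probability at most $\delta$.*

For distributions on $\mathbb R^d$, let $d_K(\mu,\nu)\triangleq\sup_z|F_\mu(z)-F_\nu(z)|$, where $F$ is the joint CDF. Let $W_p$ be the Wasserstein distance for the Euclidean norm.

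## 3 Problem Formulation

A *task* consists of standard Borel state and action spaces, an initial distribution, transition kernels, a measurable map $m$ from states to $\mathbb R^d$, and a measurable total cost

$$
J=J(x_1,a_1,\dots,x_T,a_T,x_{T+1})\in[0,1].
$$

At time $t$ the agent receives an observation $z_t\in\mathbb R^d$ of the hidden state $x_t$. A policy chooses $a_t$ as a measurable function of $z_1,\dots,z_t$ and an independent random seed.

The auxiliary observation model is $Q_x=\mathcal N(m(x),I_d)$. A known nonsingular covariance can be reduced to this case by whitening, with discrepancies then measured in the new coordinates. The true observation model is an arbitrary kernel $P_x$. We call it *additive* if $z_t=m(x_t)+\xi_t$ with i.i.d. noise whose law does not depend on the state.

Write $V_P^\pi$ for $\operatorname{CVaR}_\alpha(J)$ under the model $P$ and the policy $\pi$, and put $V_P^*\triangleq\inf_\pi V_P^\pi$. The dithered policy $\pi^h$ adds independent $\mathcal N(0,h^2I_d)$ noise to each observation before passing it to $\pi$.

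Given only that $P_x$ is within $\epsilon$ of $Q_x$ for every $x$, we seek the largest possible value of $V_P^*-V_Q^*$. We also seek a way of transferring policies that never loses more than a constant times this amount. Throughout,

$$
L\triangleq\log(e/\alpha),\qquad N\triangleq T/\alpha,\qquad n\triangleq dT,\qquad H\triangleq\sqrt{nL}+L .
$$

## 4 Theoretical CVaR Bounds

We begin with a uniform bound on the CDFs.

**Theorem 4.1.** *Let $\epsilon\in(0,1]$ and $\ell=\log(e/\epsilon)$, and define*

$$
v=\min\big\{1,\;N\epsilon H^{d/2}\ell^{d/2-1}\big\},\qquad
\Delta=\Big(v\log\frac ev\Big)^{2/(d+2)},\qquad h=\sqrt{\Delta/H}.
$$

*There are constants $c_d,C_d>0$, depending only on $d$, with the following properties.*

1. ***Upper bound:*** *For every task, every $P$ with $\sup_x d_K(P_x,Q_x)\le\epsilon$, and every policy $\pi$,*
$$
\big|V_P^{\pi^h}-V_Q^\pi\big|\le C_d\Delta .
$$
*In particular, $V_P^*\le V_Q^*+C_d\Delta$.*

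2. ***Lower bound:*** *There are a task and an additive $P$ with $\sup_x d_K(P_x,Q_x)\le\epsilon$ such that*
$$
V_P^*\ge V_Q^*+c_d\Delta .
$$

The proof balances two effects. Dithering inflates the noise variance, which changes CVaR by $O(Hh^2)$. It also converts the CDF discrepancy into a density discrepancy of at most $\epsilon/h^d$. This remaining discrepancy matters mainly in a shell in the tail of the Gaussian, whose volume produces the logarithms.

For the lower bound, we place a fine checkerboard perturbation in that shell. The agent must estimate a sequence of states. It is penalized if an estimation error lands on a positive square, and also if its total squared error is unusually large. Moving off the checkerboard to avoid the first penalty incurs the second.

The same method settles Wasserstein discrepancies, with constants free of the dimension.

**Theorem 4.2.** *Let $1\le p\le2$ and $\epsilon>0$, and define*

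$$
\Delta=\min\big\{1,\;(N^{1/p}\epsilon)^{2/3}H^{1/3}\big\},\qquad h=\sqrt{\Delta/H}.
$$

*There are absolute constants $c,C>0$ with the following properties.*

1. ***Upper bound:*** *For every task, every $P$ with $\sup_xW_p(P_x,Q_x)\le\epsilon$, and every policy $\pi$,*
$$
\big|V_P^{\pi^h}-V_Q^\pi\big|\le C\Delta .
$$
*This also holds when $Q_x=M_x*\mathcal N(0,I_d)$ for an arbitrary kernel $M_x$.*

2. ***Lower bound:*** *There are a task with $Q_x=\mathcal N(m(x),I_d)$ and an additive $P$ with $\sup_xW_p(P_x,Q_x)\le\epsilon$ such that $V_P^*\ge V_Q^*+c\Delta$.*

The extension in part 1 covers all Gaussian mixture surrogates whose component covariances are at least $I_d$.

For $d=1$ and fixed $\alpha$, the two theorems identify the horizons over which a surrogate can be trusted.

| Discrepancy | The worst-case loss tends to zero if and only if |
|---|---|
| $d_K$ | $T=o\big(\epsilon^{-4/5}\log^{2/5}(1/\epsilon)\big)$ |
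| $W_1$ | $T=o(\epsilon^{-4/5})$ |
| $W_2$ | $T=o(\epsilon^{-4/3})$ |

For comparison, a total variation discrepancy $\epsilon$ gives the bound $T\epsilon/\alpha$ by coupling. No bound of this form holds for CDF discrepancies, whichever policy is used.

The hard tasks above use a wide range of means. The exponent $2/3$ does not depend on that feature.

**Proposition 4.3.** *Let $d=T=1$ and $\epsilon,\alpha\in(0,1]$. There are a task with three possible initial states and finitely many actions, and a model $P$ within $\epsilon$ of $Q$ in both $d_K$ and $W_2$, such that $V_P^*-V_Q^*\ge c\,\epsilon^{2/3}$. Here $c>0$ is absolute.*

Two simple examples explain the form of the upper bounds.

First, the policy must be modified. Let $P$ round the Gaussian observation to a fine lattice, and let two actions cost $0$ and $1$. A policy that takes the costly action exactly on the lattice is optimal under $Q$, but has value $1$ under $P$.

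Second, the comparison of optimal values must be one-sided. A true sensor can encode a hidden fair bit in the parity of the lattice point, while $Q$ carries no information about it. For the task of guessing the bit, $V_P^*=0$ and $V_Q^*\ge1/2$. This is the kind of discontinuity observed by Yüksel and Linder (2012).

## 5 Concentration Inequalities

We now replace both the discrepancy and the simplified value by estimates.

**Corollary 5.1.** *Let $d=1$, let $P$ be additive with an arbitrary unknown noise law, and fix a policy $\pi$ and $\delta\in(0,1)$. Let $\hat F$ be the empirical CDF of $k_1$ independent noise samples, and let $\hat C$ be computed from $k_2$ independent rollouts of $\pi$ under $Q$. With $\Phi$ the standard Normal CDF, put*

$$
\hat\epsilon=\min\Big\{1,\;\|\hat F-\Phi\|_\infty+\sqrt{\tfrac{\log(4/\delta)}{2k_1}}\Big\},
\qquad \eta=\sqrt{\tfrac{\log(2/\delta)}{2k_2}} .
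$$

*Define $\hat\Delta$ and $\hat h$ from $\hat\epsilon$ as in Theorem 4.1. If $\eta<\alpha$, then with probability at least $1-\delta$,*

$$
V_P^{\pi^{\hat h}}\le\frac\eta\alpha+\Big(1-\frac\eta\alpha\Big)\hat C_{\alpha-\eta}+C_1\hat\Delta .
$$

*Proof.* By Theorem 2.2, $\sup_xd_K(P_x,Q_x)\le\hat\epsilon$ except with probability $\delta/2$. By Theorems 2.1 and 2.2, the first two terms bound $V_Q^\pi$ except with probability $\delta/2$. When both events hold, apply Theorem 4.1. $\square$

The true noise may be discrete, in which case its total variation distance from the surrogate is $1$.

## 6 Computationally Efficient Planning

All planning and filtering can be done in the Gaussian model, with any solver. Execution needs only $d$ additional Gaussian draws per step. The bounds hold for all policies at once, so they also permit elimination: two policies whose simplified values differ by more than twice the error bound keep their order under the true sensor after dithering.

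## 7 Conclusions

A CDF or Wasserstein discrepancy from a Gaussian observation model controls the CVaR of every dithered policy. In the worst case over tasks, no planner can improve on this guarantee by more than a constant factor, which depends on the dimension in the CDF case.

The constants are not optimized, and we report no experiments. The sharp dependence on the horizon uses means whose range grows with the parameters. We have not determined the rate for a fixed bounded range of means.

# Supplemental Material

## A Proofs

We write $\mu f=\int f\,d\mu$ and set

$$
B=e^L=e/\alpha,\qquad \psi(u)=(1+u)\log(1+u)-u .
$$

The standard Gaussian density is $\varphi$. A set $A$ has Gaussian measure $\varphi(A)$ and volume $|A|$. For a kernel $P$, put $P_x^h=P_x*\mathcal N(0,h^2I_d)$. The symbols $\lesssim$ and $\asymp$ hide constants that depend on $d$ in Lemma A.3 and in the proof of Theorem 4.1, and are absolute elsewhere.

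### A.1 From one observation to a trajectory

We use two elementary facts. First, every random variable $W\in[1,B]$ satisfies

$$
\|W\|_s\le B^{1-1/s}\|W\|_1\quad(s\ge1),\qquad
\|W\|_1\le B^{1-s}\|W\|_s\quad(0<s\le1). \tag{2}
$$

These follow from $W^s\le B^{s-1}W$ and $W\le B^{1-s}W^s$ respectively, since all the norms are at least $1$.

Second, let $\mu,\mu'$ be trajectory laws and $\gamma\in[0,1]$. Then

$$
(1-\gamma)\mu W\le\mu'W\ \text{ for all }W\in[1,B]
\quad\Longrightarrow\quad
\operatorname{CVaR}^{\mu}_\alpha(J)\le\operatorname{CVaR}^{\mu'}_\alpha(J)+2\gamma. \tag{3}
$$

To see this, take $W=1+\alpha^{-1}\mathbf 1\{J>y\}$. The integrand in (1) equals $\min\{2,\mathbb EW\}-1$, and $\min\{2,\mu'W\}\ge(1-\gamma)\min\{2,\mu W\}$.

Call $f$ a *test* for a distribution $S$ if

$$
-1\le f\le B-1,\qquad Sf=0,\qquad S\psi(f)\le L/T .
$$

The next lemma is a bounded-range version of the adaptive composition argument for Rényi divergences (Mironov 2017).

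**Lemma A.1.** *Let $R,S$ be observation kernels such that $T|R_xf|\le\eta$ for every $x$ and every test $f$ for $S_x$. Then $|V_R^\pi-V_S^\pi|\le8\eta$ for every task and policy.*

*Proof.* We may assume $0<\eta\le1/8$. Put $\kappa=\eta/L$, fix $x$, and omit it from the notation. For $w:\mathbb R^d\to[1,B]$, let $f=w/Sw-1$. By convexity of $\psi$, either $f$ is a test or $Lf/(T\,S\psi(f))$ is one. Hence

$$
|Rf|\le\eta/T+\kappa S\psi(f). \tag{4}
$$

**Upper estimate.** Let $s=1/(1-\kappa)$. Jensen's inequality under the probability measure $(1+f)S$ gives $\log S(1+f)^s\ge(s-1)S\psi(f)$. Thus $\|1+f\|_{L^s(S)}\ge e^{\kappa S\psi(f)}$, and (4) yields

$$
Rw\le e^{\eta/T}\|w\|_{L^s(S)}. \tag{5}
$$

Now let $W\in[1,B]$ be a function of the trajectory. Reveal the seed, states, observations and actions in order. Let $W_i=(\mathbb E_S[W^s\mid\text{first }i\text{ variables}])^{1/s}$, defined for every history by integrating the remaining kernels. Each $W_i$ lies in $[1,B]$.

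At the $T$ observation steps, apply (5) to $W_{i+1}$. At every other step the two models use the same kernel, so the conditional mean of $W_{i+1}$ is at most $W_i$ by Jensen's inequality. Together with (2), this gives

$$
\mathbb E_RW\le e^\eta(\mathbb E_SW^s)^{1/s}\le e^{2\eta}\,\mathbb E_SW .
$$

**Lower estimate.** Let $s=1-2\kappa\ge3/4$. For $-1<u\le B-1$, the second derivative of $1+su-(1+u)^s$ is

$$
2\kappa s(1+u)^{s-2}\ge\frac{2\kappa se^{-2\eta}}{1+u}\ge\kappa\psi''(u).
$$

Both functions vanish to first order at $0$, so $S(1+f)^s\le1-\kappa S\psi(f)$. As $s<1$, the same bound holds for $\|1+f\|_{L^s(S)}$. Also $S\psi(f)\le L$, so $\kappa S\psi(f)\le1/8$. Therefore (4) yields

$$
Rw\ge(1-2\eta/T)\|w\|_{L^s(S)} .
$$

The same induction, with the inequalities reversed, gives

$$
\mathbb E_RW\ge(1-2\eta)e^{-2\eta}\,\mathbb E_SW\ge(1-4\eta)\,\mathbb E_SW .
$$

Apply (3) in both directions. $\square$

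**Lemma A.2.** *If $Q_x=M_x*\mathcal N(0,I_d)$, then $|V_{Q^h}^\pi-V_Q^\pi|\le5Hh^2$ for every task and policy.*

*Proof.* We may assume $0<Hh^2\le1/5$. Put $k=L/(2Hh^2)$, so that $k>1$ and $kh^2\le1/2$.

In both models, the trajectory is the same function of a Gaussian vector in $\mathbb R^n$ and of independent randomness. Taken in either order, the two variances have ratio $1+b$ with $|b|\le h^2$. The likelihood ratio $\Lambda$ satisfies

$$
\log\mathbb E\Lambda^k=-\frac n2\Big[(k-1)\log(1+b)+\log\big(1-(k-1)b\big)\Big]\le\frac{nk^2h^4}2,
$$

because $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. By Hölder's inequality and (2), the two expectations of any $W\in[1,B]$ have ratio at most

$$
\exp\big(nkh^4/2+L/k\big)\le\exp\big(9Hh^2/4\big).
$$

Apply (3). $\square$

Running $\pi^h$ under $P$ is the same as running $\pi$ under $P^h$. In both theorems $Hh^2=\Delta$. By the two lemmas, each upper bound therefore reduces to

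$$
T|Rf|\lesssim\Delta\qquad\text{for }R=P_x^h,\ S=Q_x^h\text{ and every test }f\text{ for }S. \tag{6}
$$

### A.2 Upper bounds

We first record how the parameters of Theorem 4.1 are related. Put $\lambda=\log(e/v)$ and $\tau=\epsilon/h^d$. Note that $v\le\Delta\le1$ and $h\le1$.

**Lemma A.3.** *If $v$ is smaller than a constant depending on $d$, then*

$$
N\tau\ell^{d/2-1}=\Delta/\lambda,\qquad
\lambda\lesssim\ell\asymp\log(1/\tau),\qquad
h^2\ell\lesssim\Delta\lambda .
$$

*Moreover, $\ell\to\infty$ and $h^2\ell\to0$ as $v\to0$, uniformly in $T$ and $\alpha$.*

*Proof.* The identity holds because $N\tau\ell^{d/2-1}=v\Delta^{-d/2}$ and $\Delta^{(d+2)/2}=v\lambda$. Since $v\ge\epsilon/\sqrt\ell$, we have $\lambda\lesssim\ell$, and $\ell\to\infty$ as $v\to0$.

From $L\le1/\alpha$ we get $H\lesssim N$. The identity then gives

$$
\tau\le\sqrt\ell\,\Delta/N\lesssim\sqrt\ell\,h^2=\sqrt\ell\,(\epsilon/\tau)^{2/d}.
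$$

Hence $\epsilon\le\tau\lesssim\sqrt\ell\,\epsilon^{2/(d+2)}$, which proves $\log(1/\tau)\asymp\ell$.

Taking logarithms in the identity gives $\log(1/\tau)\le\log N+2\lambda+O(\log\ell)$. Since $\log N\le H$, it follows that $\ell\lesssim H\lambda$. Thus $h^2\ell\lesssim\Delta\lambda$, which tends to $0$ with $v$. $\square$

**Proof of Theorem 4.1, part 1.** We may assume that $v$ is small, since otherwise $\Delta\gtrsim1$ and the claim is trivial. We verify (6), translating so that $m(x)=0$.

Write $D=\partial_1\cdots\partial_d$. For a Schwartz function $g$, Fubini's theorem gives

$$
|(P_x-Q_x)g|=\Big|\int(F_{P_x}-F_{Q_x})\,Dg\Big|\le\epsilon\|Dg\|_1. \tag{7}
$$

Let $\varphi_h$ be the density of $\mathcal N(0,h^2I_d)$, so that $\|D\varphi_h\|_1\le h^{-d}$. Applying (7) to its translates shows that the density of $R-S$ is at most $\tau$ in absolute value.

Let $\varphi_S$ be the density of $S=\mathcal N(0,(1+h^2)I_d)$, and let $\mathcal B=\{\varphi_S\ge\tau\}$. By Lemma A.3, this is a ball whose radius $\rho$ satisfies $\rho^2\asymp\ell$, $\rho\ge1$ and $h\rho\le1$.

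**Outside the ball.** The Gaussian tail estimate gives $S(\mathcal B^c)\lesssim\tau\rho^{d-2}$. Since $D\varphi_h$ has integral zero,

$$
\|D(\mathbf 1_{\mathcal B}*\varphi_h)\|_1
\le\int|D\varphi_h(y)|\,\big|\mathcal B\,\triangle\,(\mathcal B+y)\big|\,dy
\lesssim\rho^{d-1}h^{1-d}.
$$

By (7), $|(R-S)(\mathcal B)|\lesssim\tau h\rho^{d-1}\le\tau\rho^{d-2}$. Hence $R(\mathcal B^c)\lesssim\tau\rho^{d-2}$ as well, and

$$
T\Big|\int_{\mathcal B^c}f\,d(R-S)\Big|\lesssim N\tau\rho^{d-2}\lesssim\Delta .
$$

**Inside the ball.** For every $y>0$,

$$
|f|\le\frac{\psi(f)}{Ly}+B\min\{1,y\}. \tag{8}
$$

This is clear for $y\ge1$. For $y<1$, use Young's inequality $t|f|\le\psi(|f|)+e^t-1-t$ with $t=Ly$, together with $\psi(|f|)\le\psi(f)$ and $e^{Ly}-1-Ly\le y^2B$.

At each $z\in\mathcal B$, apply (8) with

$$
y=\frac{\tau}{\Delta\varphi_S(z)}\le\Delta^{-1}e^{-\rho(\rho-|z|)/4}.
$$

Integration in polar coordinates gives

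$$
\int_{\mathcal B}\min\{1,y\}\,dz\lesssim\rho^{d-2}\log(e/\Delta)\le\rho^{d-2}\lambda .
$$

Consequently,

$$
T\Big|\int_{\mathcal B}f\,d(R-S)\Big|\le T\tau\int_{\mathcal B}|f|\,dz
\lesssim\frac{T\Delta}LS\psi(f)+N\tau\rho^{d-2}\lambda\lesssim\Delta .
$$

This proves (6). $\square$

**Proof of Theorem 4.2, part 1.** We may assume $\Delta<1$, so that $N^{1/p}\epsilon/h=\Delta$. For $-1\le u\le B$,

$$
\psi(u)=u^2\int_0^1\frac{1-t}{1+tu}\,dt\gtrsim\frac{Lu^2}B .
$$

Thus every test satisfies $Sf^2\lesssim B/T$.

Couple $U\sim P_x$ and $U'\sim Q_x$ optimally, and put $\theta=|U-U'|/h$. Define $g=f*\varphi_h$ and $\sigma^2=(f^2*\varphi_h)(U')$. Then

$$
Rf=\mathbb E[g(U)-g(U')],\qquad \|\theta\|_p\le\epsilon/h,\qquad \sigma\le B,\qquad \mathbb E\sigma^2\lesssim B/T .
$$

The $\chi^2$ divergence between $\mathcal N(U,h^2I_d)$ and $\mathcal N(U',h^2I_d)$ is $e^{\theta^2}-1$. When $\theta\le1$, the Cauchy–Schwarz inequality therefore gives $|g(U)-g(U')|\le\sqrt2\,\theta\sigma$. When $\theta>1$, this difference is at most $B\theta^p$.

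Let $p'\ge2$ be the exponent conjugate to $p$. Then

$$
\|\sigma\|_{p'}\le B^{1-2/p'}(\mathbb E\sigma^2)^{1/p'}\lesssim B^{1/p}T^{1/p-1}.
$$

By Hölder's inequality,

$$
T|Rf|\lesssim N^{1/p}\epsilon/h+N(\epsilon/h)^p=\Delta+\Delta^p\le2\Delta .
$$

This proves (6). The argument used nothing about the form of $Q_x$, and Lemma A.2 covers every $Q_x=M_x*\mathcal N(0,I_d)$. $\square$

### A.3 Lower bounds

The first lemma shows that a single event of probability proportional to $\alpha$ detects every displacement of Gaussian noise.

**Lemma A.4.** *There are absolute constants $c_0\in(0,1/4]$ and $c_1>0$ with the following property. Let $\zeta\sim\mathcal N(0,I_n)$, and define $b$ by $\Pr(|\zeta|^2>b)=c_0\alpha$. For every $u\in\mathbb R^n$,*

$$
\Pr(|\zeta+u|^2>b)\ge c_0\alpha+c_1\alpha\min\{1,H|u|^2/n\}.
$$

*Proof.* Put $k=n/2$ and $y=b/2=k+g$. Let $G_k$ be a Gamma variable with shape $k$ and unit scale.

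By Stirling's formula, for $t\ge0$ its density at $k+t$ is at least

$$
ck^{-1/2}(1+t/k)^{k-1}e^{-t}\gtrsim k^{-1/2}e^{-3\min\{t^2/k,\,t\}}.
$$

Integrating over an interval of length $\sqrt k$ gives

$$
\Pr(G_k>k+t)\gtrsim e^{-C\min\{t^2/k,\,t\}} .
$$

We have $\min\{H^2/k,H\}\le8L$. For a small absolute $c'>0$, the tail probability at $t=\max\{1,c'H\}$ is therefore at least a constant times $\alpha$. Choosing $c_0$ below that constant ensures

$$
g\ge\max\{1,c'H\}.
$$

The variable $|\zeta+u|^2/2$ has the law of $G_{k+\nu}$, where $\nu$ is Poisson with mean $|u|^2/2$. Put

$$
I_i=\Pr(G_{k+i+1}>y)-\Pr(G_{k+i}>y)=\frac{e^{-y}y^{k+i}}{\Gamma(k+i+1)} .
$$

Then $I_i\ge I_0$ for $0\le i\le g$, and

$$
kI_0=\mathbb E\big[(G_k-k)\mathbf 1\{G_k>y\}\big]\ge gc_0\alpha .
$$

So the probability in the lemma exceeds $c_0\alpha$ by at least $(gc_0\alpha/k)\,\mathbb E\min\{\nu,g\}$. Since $g\ge1$,

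$$
\mathbb E\min\{\nu,g\}\ge g\,\mathbb E(1-e^{-\nu/g})\gtrsim\min\{|u|^2,g\}.
$$

The claim follows from $g\gtrsim H$ and $H^2\ge n$. $\square$

A *checkerboard of mesh $h$* in $\mathbb R^j$ is a nonempty finite union $A$ of axis-parallel cubes of side $2h$ with disjoint interiors. Each cube is split into $2^j$ subcubes of side $h$, with alternating signs. Let $A_+$ and $A_-$ be the unions of the positive and negative subcubes. We require $A_+=-A_+$, which can be arranged by reflecting a checkerboard that lies in a half-space.

For $0<\beta\le\min_A\varphi$, put

$$
r=\beta(\mathbf 1_{A_+}-\mathbf 1_{A_-}).
$$

Then $\varphi+r$ is a probability density, and

$$
d_K(\varphi+r,\varphi)\le\beta h^j. \tag{9}
$$

Indeed, within one cube, the integral of $r/\beta$ over the orthant $(-\infty,z]$ is a product of $j$ one-dimensional integrals. Each is at most $h$ in absolute value. The product vanishes unless $z$ is interior to the cube, so at most one cube contributes.

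**Lemma A.5.** *Let $j\in\{1,d\}$, $M=n/j$ and $c_2=\min\{1/6,\,c_1/(20j^2)\}$. Put $\gamma=M\beta|A_+|/\alpha$, and assume*

$$
Hh^2\le1,\qquad M\varphi(A)\le c_2\alpha,\qquad \gamma\le c_2Hh^2 .
$$

*Let $P$ be additive, with noise made of independent $j$-dimensional blocks of density $\varphi+r$. Then some task has $V_P^*-V_Q^*\ge\gamma/16$.*

*Proof.* **The task.** The states $x_1,\dots,x_T$ are independent and uniform on $[-K,K]^d$, with $m(x)=x$. The actions lie in $\mathbb R^d$. Regard the error vector $y=(a_t-x_t)_{t\le T}\in\mathbb R^n$ as $M$ blocks of dimension $j$. The final state $x_{T+1}$ is an independent uniform variable, used to make $J\in\{0,1\}$ equal to $1$ with probability

$$
\chi(y)=\tfrac18\mathbf 1\{|y|^2>b\}+\tfrac12\mathbf 1\{\text{some block of }y\text{ lies in }A_+\}.
$$

Here $b$ comes from Lemma A.4.

Put $q=\varphi(A_+)$ and $\Theta(s)=1-(1-s/M)^M$. Under $Q$, the policy $a_t=z_t$ has $\Pr(J=1)=p_0$, where

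$$
p_0=\tfrac18c_0\alpha+\tfrac12\Theta(Mq)\le\alpha/2 .
$$

Thus $V_Q^*\le p_0/\alpha$.

**A fixed displacement.** Let $\xi\in\mathbb R^n$ be the true noise vector. We claim that

$$
\mathbb E\chi(\xi+u)\ge p_0+\alpha\gamma/8\qquad\text{for every }u\in\mathbb R^n. \tag{10}
$$

Put $\omega=H|u|^2/n$. Let $q_i$ be the probability that block $i$ of $\xi+u$ lies in $A_+$. By the symmetry of $A_+$,

$$
\int_{A_+}\varphi(z-u_i)\,dz=e^{-|u_i|^2/2}\int_{A_+}\cosh(u_i\cdot z)\,\varphi(z)\,dz\ge q\Big(1-\frac{|u_i|^2}2\Big).
$$

Translation by $u_i$ moves at most a fraction $\sqrt j\,|u_i|/h$ of each positive subcube out of itself. Hence

$$
\int_{A_+}r(z-u_i)\,dz\ge\beta|A_+|\Big(1-\frac{2\sqrt j\,|u_i|}h\Big)\ge\beta|A_+|\Big(\frac34-\frac{4j|u_i|^2}{h^2}\Big).
$$

Summing over the blocks and using the hypotheses gives

$$
\sum_iq_i\ge s_0-5j^2c_2\alpha\omega,\qquad\text{where } s_0\triangleq Mq+\tfrac34\alpha\gamma\le2c_2\alpha\le\tfrac13 .
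$$

On $[0,M]$ the function $\Theta$ is increasing and $1$-Lipschitz, and $\Theta'\ge2/3$ on $[0,1/3]$. So $\Theta(s_0)\ge\Theta(Mq)+\alpha\gamma/2$. The difference $\Theta(s_0)-\Theta(\sum_iq_i)$ is at most $5j^2c_2\alpha\omega$, and also at most $s_0$. By independence and the AM–GM inequality,

$$
\Pr(\text{some block lies in }A_+)\ge\Theta\Big(\sum_iq_i\Big)
\ge\Theta(Mq)+\frac{\alpha\gamma}2-5j^2c_2\alpha\min\{1,\omega\}. \tag{11}
$$

The law of $\xi$ is within $M\beta|A_+|=\alpha\gamma$ of $\mathcal N(0,I_n)$ in total variation. Lemma A.4 therefore gives

$$
\Pr(|\xi+u|^2>b)\ge c_0\alpha-\alpha\gamma+c_1\alpha\min\{1,\omega\}. \tag{12}
$$

Add one half of (11) to one eighth of (12). The coefficient of $\min\{1,\omega\}$ is nonnegative by the choice of $c_2$, which proves (10).

**An arbitrary policy.** Stack the states and observations, so that $z=x+\xi$. For any policy, $y=\xi+u$, where $u=a-z$ is a function of $z$ and the seed.

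The total variation distance between the laws of $(x+\xi,\xi)$ and $(x,\xi)$ is at most $\mathbb E\|\xi\|_1/(2K)$. Choose $K$ so that this is at most $\alpha\gamma/16$. If $(z,\xi)$ is given the second law, then $u$ is independent of $\xi$, and (10) applies conditionally on $u$.

Every policy thus has $\Pr(J=1)\ge p_0+\alpha\gamma/16$ under $P$. This threshold is at most $\alpha$, so (1) gives $V_P^*\ge p_0/\alpha+\gamma/16$. $\square$

In both theorems it suffices to prove the lower bound when $\Delta$ is below a small constant. In the remaining case, decrease $\epsilon$ until $\Delta$ equals that constant. This is possible by continuity, and the resulting example still satisfies the original discrepancy bound.

**Proof of Theorem 4.1, part 2.** Take $j=d$, so that $M=T$. Let $\rho$ be the radius at which $\varphi=\tau$. By Lemma A.3, $\rho^2\asymp\ell\gtrsim\lambda$. Choose a constant $c_3\in(0,1/(d+2)]$ such that $w\triangleq c_3\lambda/\rho\le\rho/2$.

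Let $A$ consist of the cubes of the grid $2h\mathbb Z^d$ contained in the shell $\{\rho-w\le|z|\le\rho\}$, signed symmetrically. Lemma A.3 gives $h/w\to0$ as $v\to0$. For small $v$, therefore,

$$
|A|\asymp\rho^{d-1}w\asymp\lambda\ell^{d/2-1},\qquad N\tau|A|\asymp\Delta .
$$

On the shell, $\tau\le\varphi\le\tau e^{c_3\lambda}$. Hence

$$
N\varphi(A)\lesssim\Delta e^{c_3\lambda}\le(ev\lambda^2)^{1/(d+2)},
$$

so $M\varphi(A)\le c_2\alpha$ for small $v$.

Set $\beta=c_4\tau$ for a sufficiently small constant $c_4\in(0,1]$. Then $\gamma\asymp\Delta$ and $\gamma\le c_2\Delta=c_2Hh^2$. By (9), the CDF discrepancy is at most $\tau h^d=\epsilon$. Lemma A.5 completes the proof. $\square$

**Proof of Theorem 4.2, part 2.** Take $j=1$, so that $M=n$ and $c_2$ is absolute. Define $\rho\ge1$ by $\varphi(\{|z|>\rho\})=c_2\alpha/n$. Then $\rho^2\lesssim\log n+L\le H$, so $h^2\rho^2\lesssim\Delta$.

For small $\Delta$, a checkerboard $A$ of mesh $h$ can therefore fill at least half of $\{\rho\le|z|\le\rho+1/\rho\}$. On this set $\varphi\asymp\varphi(\rho)$, and the Gaussian tail estimate gives

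$$
|A|\min_A\varphi\asymp\varphi(\rho)/\rho\asymp\alpha/n,\qquad M\varphi(A)\le c_2\alpha .
$$

Set $\beta=c_4\Delta\min_A\varphi$ for a sufficiently small absolute $c_4\in(0,1]$. Then $\gamma\asymp\Delta$ and $\gamma\le c_2Hh^2$, so Lemma A.5 gives a loss of order $\Delta$.

It remains to bound the discrepancy. The CDFs of $\varphi+r$ and $\varphi$ agree outside $A$ and at the endpoints of its intervals. The monotone coupling thus moves only points of $A$, each within its own interval. By (9), each point moves by at most $\beta h/\min_A\varphi\le\Delta h$.

Couple the $d$ coordinates independently. Since $|y|^p\le\sum_i|y_i|^p$ for $p\le2$,

$$
W_p(P_x,Q_x)^p\le d\,\frac\alpha n(\Delta h)^p=\frac{(\Delta h)^p}N=\epsilon^p .\qquad\square
$$

### A.4 Proof of Proposition 4.3

Let $x$ be uniform on $\{-1,0,1\}$, with $m(x)=x$, and put $h=\epsilon^{1/3}/4$. The agent either passes or selects $a\in\mathcal A=4h\mathbb Z\cap[0,1]$. Define

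$$
g(x,\mathrm{pass})=0,\qquad g(\pm1,a)=e^{1/2\mp a},\qquad g(0,a)=-2-h^2/8 .
$$

The cost is $1$ with probability $\alpha(5+g)/10$, and $0$ otherwise. Since $|g|\le5$, its CVaR is $1/2+\mathbb Eg/10$. Direct calculation gives

$$
\sum_xg(x,a)\varphi(z-x)=\varphi(z)\big(2\cosh(z-a)-2-h^2/8\big). \tag{13}
$$

**The auxiliary model.** Select $a$ when $|z-a|\le h/4$, and pass otherwise. These observations form a set of length at least $1/8$, on which (13) is at most $-ch^2$. Hence $V_Q^*\le1/2-c'h^2$.

**The true model.** Keep $P_{\pm1}=Q_{\pm1}$, and give $P_0$ the density $\varphi-r$. For each $a\in\mathcal A$, set $r=h^2/40$ where $|z-a|\le h$, and $r=-h^2/40$ where $h<|z-a|<2h$. Set $r=0$ elsewhere. On the support of $r$ we have $1/8\le\varphi\le2/5$.

The CDF discrepancy is at most $h^3/40$, and the monotone coupling moves points by at most $h^3/5$. Both are below $\epsilon$.

The perturbation adds $(2+h^2/8)r(z)$ to (13). We check that the result is nonnegative for every $z$ and $a$:

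- If $|z-a|\le h$, it is at least $-h^2/20+h^2/20=0$.
- If $|z-a|>h$, it is at least $7h^2\varphi(z)/8-3|r(z)|\ge0$.

No action improves on passing, so $V_P^*=1/2$. Therefore $V_P^*-V_Q^*\ge c'h^2=c'\epsilon^{2/3}/16$. $\square$
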